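# When Does a Principal Ellipsoid Exist? A sharp $p\log p$ threshold for Principal Ellipsoid Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal Ellipsoid Analysis (PEA) fits an axis-parallel ellipsoid by minimizing a loss whose infimum, zero, is approached as the ellipsoid escapes to infinity. A fit that is not held in place by bounds on its axes must therefore be a local minimizer of the unconstrained loss. We determine when such a minimizer exists for $n$ observations of $p$ independent sub-Gaussian features with a common shape, where $n/p\to\infty$ and $n$ is polynomial in $p$. The answer depends only on skewness and kurtosis. Inside an explicit region of the skewness–kurtosis plane, there is a sharp threshold at $n=\alpha_*\,p\log p$. Below it the loss has no local minimizer, and above it there is exactly one. The constant $\alpha_*$ is given by the distance from a point to the evolute of a parabola. Outside the closure of the region, no polynomial sample size suffices. The Gaussian law lies at the cusp of the region. For a Gaussian population, we show that even the clustering loss has no unconstrained local minimizer in any dimension.

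**Keywords:** Ellipsoid Fitting, Non-convex Landscapes, Phase Transitions, Leave-one-out Analysis.

## 1 Introduction

A geometric summary of a dataset can be interpreted only if the data determine it. Principal components meet this requirement, since they solve an eigenvalue problem with no tuning parameter. Their non-linear relatives are more delicate. Principal curves, for instance, are saddle points of the criterion that motivates them (Duchamp and Stuetzle, 1996).

Paul et al. (2020) introduced PEA, which minimizes the average of $(|w\circ(x_i-\mu)|-1)^2$ over a center $\mu$ and inverse semi-axes $w\in[\lambda,\Lambda]^p$. They proved that the global minimizer converges to its population counterpart. Their result does not say whether the axes are selected by the data or by the bounds $\lambda$ and $\Lambda$. For a closely related loss, Melikechi and Dunson (2023) observed that the infimum is zero at infinity, and reported that solutions on the boundary of their feasible set are nevertheless uncommon. We ask when PEA has any solution away from the boundary.

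A large literature studies exact interpolation of random points by a centered ellipsoid of arbitrary orientation. The Gaussian threshold $n\sim p^2/4$ was established by de la Cerda et al. (2026), Misiakiewicz and Wen (2026) and Koehler and Sohn (2026). The last of these works treats independent sub-Gaussian coordinates and finds a threshold governed by the kurtosis. That problem is convex and becomes harder as points are added. Ours concerns non-global minima with positive loss, and these appear only once there are enough points.

Another line of work studies non-convex empirical risks. Mei et al. (2018) transfer non-degenerate critical points of smooth losses from the population to the sample when $n\ge Cp\log p$. Montanari and Saeed (2026) give conditions for trivialization of the landscape when $n$ is proportional to $p$. These are sufficient conditions. For PEA we prove that the logarithm is necessary, and we find the exact constant. Kurtosis below three is also a familiar requirement in constant-modulus equalization (Godard, 1980; Shalvi and Weinstein, 1990), which uses losses of a similar form.

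Let the features have skewness $\gamma$ and kurtosis $\kappa$, and consider the inequality

$$(6+3\gamma^2-2\kappa)^3>27\gamma^2(\kappa-1-\gamma^2)^2. \tag{1}$$

When (1) holds, the number of local minimizers jumps from zero to one at $n=\alpha_*(\gamma,\kappa)\,p\log p$ (Theorem 6). When the reverse strict inequality holds, there are none (Theorem 4). Both statements cover the whole non-compact parameter space. The proof reduces the optimality conditions to $p$ weakly coupled problems about normals to a parabola. We decouple them with leave-one-out arguments in the tradition of El Karoui et al. (2013) and Zhong and Boumal (2018).

Section 2 gives an example and Section 3 derives the optimality conditions. Section 4 proves the main results, Section 5 treats clustering, and Section 6 concludes. Technical proofs are in the appendices.

## 2 Motivating Example

Draw points uniformly from $\{-1,1\}^p$, which lies on a sphere, and add $\mathcal N(0,\sigma^2)$ noise to each coordinate. The standardized features have $\gamma=0$ and $\kappa=3-2/(1+\sigma^2)^2$. For any law with $\gamma=0$ and $1<\kappa<3$, our threshold is

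$$\alpha_*=\frac{(1+3t+4t^2)^2}{4t^3(1+2t)},\qquad\text{where } t>0 \text{ solves } 1+3t+4t^2=\frac{2}{\kappa-1}. \tag{2}$$

| Features | $\kappa$ | $\alpha_*$ |
|---|---|---|
| Noisy vertices, $\sigma\downarrow0$ | $\to1$ | $\to2$ |
| Noisy vertices, $\sigma=1/2$ | 1.72 | 18.3 |
| Uniform on an interval | 1.8 | 22.9 |
| Noisy vertices, $\sigma=1$ | 2.5 | 392 |
| Noisy vertices, $\sigma\to\infty$ | $\to3$ | $\to\infty$ |

All feature means and variances can be estimated consistently once $n\gg\log p$. Yet at any fixed noise level, however small, PEA needs order $p\log p$ observations before its loss has a local minimum.

## 3 Principal Ellipsoids

### 3.1 Problem Formulation

Let $x_1,\dots,x_n\in\mathbb R^p$ with $p\ge2$, and let $P_n$ denote the sample average. We write $|\cdot|$ for the Euclidean norm and $\circ$ for the coordinatewise product. The operator norm of a matrix is $\|M\|$, and the $L^a(P_n)$ norm of a function is $\|f\|_a$. Observations are indexed by $i$ and features by $j$. Put

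$$r(x)=|w\circ(x-\mu)|,\qquad q=r^2,\qquad L(\mu,w)=P_n(r-1)^2 .$$

A **principal ellipsoid** is a local minimizer of $L$ on $\mathbb R^p\times(0,\infty)^p$. If none exists, then for every choice of $\lambda$ and $\Lambda$, every local minimizer of the constrained PEA problem has some $w_j\in\{\lambda,\Lambda\}$. Shifting or rescaling individual features does not change the number of principal ellipsoids.

### 3.2 Optimality Conditions

Let $\mathcal Q$ be the $(2p+1)$-dimensional space of polynomials of degree at most two with no cross terms.

**Theorem 1.** *At a principal ellipsoid, $r>0$ on the sample. With $\nu=P_n(1/r)-1$,*

$$P_n[(1/r-1)g]=\nu\,g(\mu)\qquad\text{for all }g\in\mathcal Q, \tag{3}$$

$$P_n[g^2/r^3]\ge\nu\sum_j\frac{(\partial_jg(\mu))^2}{w_j^2}\qquad\text{for all }g\in\mathcal Q\text{ with }g(\mu)=0. \tag{4}$$

*Moreover, $L\le\nu\le1/(p-1)$ and $L\le1/p$. Conversely, suppose that $r>0$ on the sample, (3) holds, and (4) is strict for $g\neq0$. Then $(\mu,w)$ is a principal ellipsoid.*

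*Proof.* Suppose $r(x_i)=0$ for some $i$. Move $\mu_1$ by $\pm t$ and average the two losses. The result is $L-c|t|+O(t^2)$ with $c>0$, which contradicts minimality.

Let $y=w\circ(x-\mu)$. Nearby parameters replace $y$ by $y+\zeta$, where $\zeta=a\circ y+a'$ and $(a,a')$ are smooth local coordinates. To second order the loss becomes

$$L-2P_n[(1/r-1)\,y\cdot\zeta]+P_n[(y\cdot\zeta)^2/r^3]-P_n[(1/r-1)|\zeta|^2].$$

The map $(a,a')\mapsto g=y\cdot\zeta$ is a bijection onto $\{g\in\mathcal Q:g(\mu)=0\}$, with $a'_j=\partial_jg(\mu)/w_j$. So stationarity is equivalent to (3). Applying (3) to $|\zeta|^2\in\mathcal Q$ turns the last term into $-\nu|a'|^2$. This proves (4) and the converse.

Taking $g=q$ in (3) gives $P_nr=P_nr^2$. Hence $L=1-P_nr$ and

$$\nu-L=P_n[(1-r)^2/r]\ge0. \tag{5}$$

Summing (4) over $g=y_1,\dots,y_p$ gives $1+\nu\ge p\nu$. Finally, Jensen's inequality gives $1/(1-L)\le1+\nu$, so $L\le1/p$. ∎

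To see what happens without a principal ellipsoid, set $a=w\circ\mu$ and extend the loss to $\bar L(w,a)=P_n(|w\circ x-a|-1)^2$ on $\mathbb R^{2p}$. Call a point *collapsed* if $w=0$ and $|a|=1$. Such a point ignores the data entirely.

**Theorem 2.** *Suppose that no nonzero element of $\mathcal Q$ vanishes on the sample and that there is no principal ellipsoid. Then every local minimizer of $\bar L$ is collapsed. From any starting point, some path reaches a collapsed point without exceeding the initial loss.*

*Proof.* At a local minimizer, $r>0$ as before. Stationarity under scaling gives $P_nr=P_nr^2$, so $\bar L\le\nu$. Some $w_j$ vanishes, since otherwise sign changes would produce a principal ellipsoid. The derivative of $\bar L$ with respect to $a_j^2$ is then $-\nu$, so $\nu\le0$. Hence $q=1$ on the sample, and therefore identically.

Sublevel sets of $\bar L$ are compact and semialgebraic, so each has finitely many components, all path-connected. Minimizing over a component produces a local minimizer in it. ∎

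## 4 Theoretical Analysis

### 4.1 A Short Exposition on Normals to a Parabola

Let $X$ have mean $0$ and variance $1$, with $\gamma=\mathbb EX^3$ and $\kappa=\mathbb EX^4$. If $X$ is not supported on two points, then $v=(\kappa-1-\gamma^2)^{1/2}>0$. The curve

$$\phi(t)=\big(t,\ (t^2-\gamma t-1)/v\big)$$

is a parabola that avoids the origin. The vector $\phi(X)$ is centered with identity covariance.

For $h\in\mathbb R^2$, let $D_h(t)=\frac12|\phi(t)-h|^2$. With $u=t-\gamma/2$,

$$D_h'(t)=\frac{2}{v^2}(u^3-Au-B),\qquad A=vh_2+\frac{6+3\gamma^2-2\kappa}{4},\qquad B=\frac{v^2(2h_1-\gamma)}4 .$$

Three distinct normals pass through $h$ exactly when $h$ belongs to

$$\Omega=\{h:4A^3>27B^2\}.$$

The boundary of $\Omega$ is the classical evolute of the parabola, and **condition (1) says that $0\in\Omega$**. When $(\gamma,\kappa)=(0,3)$, the origin is the cusp of the evolute.

For $h\in\bar\Omega$, let $m(h)$ be the middle root of $D_h'$. It is the only root at which $D_h''\le0$. On $\Omega$, the function $m$ is smooth and $D_h''(m(h))<0$.

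For $0\le\eta\le1/2$, call $(h,t)$ *$\eta$-admissible* if $D'_h(t)=0$ and $D_h''(t)\le\eta|\phi'(t)|^2$.

**Lemma 1.** *Let $(h,t)$ be $\eta$-admissible.*

1. *$|\phi(t)|\le C(1+|h|)$.*
2. *If $\eta\to0$ and $h\to h'$ along a sequence, then $h'\in\bar\Omega$ and $t\to m(h')$.*
3. *If $h$ lies in a fixed compact subset of $\Omega$ and $\eta$ is small enough, then $t=m(h)$.*
4. *If $0\in\partial\Omega$, some closed half-plane $H$ contains every limit of $h/\varepsilon$ along sequences with $\varepsilon\downarrow0$ and $\eta=O(\varepsilon)$.*

*Proof.* Admissibility means that $B=u^3-Au$ and $3u^2-A\le\eta(v^2/2+2u^2)$. Thus $u^2\le C(1+|h|)$, which is part 1. Every limit point satisfies $3u^2\le A$, and hence $27B^2\le4A^3$. This gives part 2. Part 3 follows because the roots are simple on $\Omega$.

For part 4, first let $0$ be the cusp. Then $A$ and $u^2$ are $O(\varepsilon)$, so $B=O(\varepsilon^{3/2})$ and the limits lie on a line. Otherwise $t$ tends to the double root of $D_0'$, while its simple root persists. The cubic $D_h'$ then has only real roots, so $h\in\bar\Omega$. Take $H$ to be the tangent half-plane of $\bar\Omega$ at $0$. ∎

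When $0\in\bar\Omega$, put $m_*=m(0)$ and $b=|\phi(m_*)|>0$. Explicitly, $m_*$ is the middle root of $2t^3-3\gamma t^2+(\kappa-3)t+\gamma$. When $0\in\Omega$, define

$$d=\operatorname{dist}(0,\partial\Omega),\qquad \alpha_*=2b^2/d^2 .$$

To obtain (2), let $\gamma=0$, parametrize the evolute by $(A,B)=(3u^2,-2u^3)$, and put $u^2=(\kappa-1)t/2$. Then

$$\frac{d^2}{b^2}=\frac{(\kappa-1)^2}{4}\min_{t\ge0}\Big\{8t^3+\Big(3t+1-\frac2{\kappa-1}\Big)^2\Big\},$$

and the minimum is attained at the value of $t$ in (2).

### 4.2 Large Sample Properties of Local Minimizers

We let $p\to\infty$ under the following assumptions.

- **A1.** The $x_{ij}$ are independent copies of a fixed sub-Gaussian variable $X$ with mean $0$ and variance $1$, not supported on two points.
- **A2.** $\ell:=n/p\to\infty$, and $n\le p^K$ for some fixed $K$.

We write w.h.p. for "with probability tending to one". Constants $C,c>0$ do not depend on $n$ or $p$, and $p$ is always taken large enough. Define

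$$\epsilon=\ell^{-1/2}+p^{-1/6},\qquad\Phi(x_i)=(1,\phi(x_{i1}),\dots,\phi(x_{ip})),\qquad M=P_n[\Phi\Phi^\top]-I .$$

Vectors in $\mathbb R^{2p+1}$ have a scalar block $0$ and planar blocks $1,\dots,p$. Call the sample *regular* if the following hold.

- **R1.** $\|M\|\le C_0\epsilon$.
- **R2.** All $|x_{ij}|\le\log p$. For all $i,i'$, the entries of $\sum_j\phi(x_{ij})$ and of $\sum_j\phi(x_{ij})\phi(x_{i'j})^\top-p\mathbf 1_{\{i=i'\}}I_2$ are at most $p^{2/3}$ in absolute value.

Condition R1 implies the first hypothesis of Theorem 2. Lemmas 2–4 are proved in Appendix B.

**Lemma 2.** *For a suitable $C_0$, the sample is regular w.h.p. For a regular sample, every vector $u$ and function $f$ satisfy*

$$\|u\cdot\Phi\|_2\le2|u|,\quad |P_n[f\Phi]|\le2\|f\|_2,\quad\|u\cdot\Phi\|_\infty\le C\sqrt p\,|u|,\quad\|u\cdot\Phi\|_4^2\le C\epsilon\sqrt p\,|u|^2, \tag{6}$$

$$\sum_{i\in I}(u\cdot\Phi(x_i))^2\le Cp|u|^2\qquad\text{whenever }|I|\le p^{1/3}. \tag{7}$$

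The next theorem attaches a planar problem to each feature. It requires no prior bound on $\mu$ or $w$. Its proof is in Appendix A.

**Theorem 3.** *Every principal ellipsoid of a regular sample has $\nu>0$. Define $\theta$ by $q=1-2\nu\,\theta\cdot\Phi$, and put*

$$z=\theta\cdot\Phi,\qquad\rho=\frac{(1-2\nu z)^{-1/2}-1}{\nu}-z,\qquad e=P_n[\rho\Phi],\qquad h=M\theta+e. \tag{8}$$

*Then $\Phi(\mu)=\theta+h$, every pair $(h_j,\mu_j)$ is $C\epsilon$-admissible, and*

$$|\theta|\le C\sqrt p,\qquad|h|\le C\epsilon\sqrt p,\qquad|e|\le C\|z\|_4^2/p .$$

When $0\in\bar\Omega$, write $\theta^*=\Phi(m_*,\dots,m_*)$ and $z^*=\theta^*\cdot\Phi$. Then $|\theta^*|^2=1+b^2p$, and R2 gives $\|z^*\|_\infty\le Cp^{2/3}$. Since $\mathbb Ez^*(x_1)^8\le Cp^4$, Chebyshev's inequality gives $\|z^*\|_4\le C\sqrt p$ w.h.p.

**Theorem 4.** *Assume A1 and A2. If the strict reverse of (1) holds, then w.h.p. there is no principal ellipsoid. The same is true if the two sides of (1) are equal, as for Gaussian data, and $n\le p^{4/3}$.*

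*Proof.* By Theorem 3, a principal ellipsoid has some $j\ge1$ with $|h_j|\le C\epsilon$. By Lemma 1(2), this is impossible for large $p$ if $0\notin\bar\Omega$.

Now let $0\in\partial\Omega$ and $n\le p^{4/3}$, so that $\epsilon\le2\ell^{-1/2}$. For each fixed $\delta>0$, Lemma 1(1,2) gives $|\theta_j-\theta_j^*|\le\delta+C_\delta|h_j|$. Hence $|\theta-\theta^*|=o(\sqrt p)$. By (6), $|e|\le C+o(\epsilon\sqrt p)$, and so

$$\ell\,|h-M\theta^*|^2=o(p). \tag{9}$$

Next,
$$\sqrt\ell\,(M\theta^*)_j=n^{-1/2}\sum_ip^{-1/2}\{z^*(x_i)\phi(x_{ij})-\phi(m_*)\}.$$
By Lyapunov's theorem, any two of these blocks converge jointly to $\mathcal N(0,b^2I_4)$. Fix a closed disc disjoint from the half-plane $H$ of Lemma 1(4). By exchangeability and Chebyshev's inequality, w.h.p. a fixed positive fraction of the blocks lie in this disc. By (9), some $\sqrt\ell\,h_j$ is within $o(1)$ of it. This contradicts Lemma 1(4). ∎

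### 4.3 A Truncated Problem

From now on assume (1), and fix $\delta\in(0,d/3)$. Let $\Pi$ be the projection onto the closed disc of radius $d-\delta$ about $0$. Define $G$ blockwise by

$$G(h)_0=1-h_0,\qquad G(h)_j=\phi(m(\Pi h_j))-\Pi h_j .$$

This map is $C$-Lipschitz, its planar blocks are bounded, and $G(0)=\theta^*$.

If $\|M'\|\le2C_0\epsilon$, the map $\theta\mapsto G(M'\theta)+s$ is a contraction. Its fixed point $\Theta(M',s)$ satisfies

$$|\theta-\Theta(M',s)|\le2|\theta-G(M'\theta)-s|\qquad\text{for every }\theta. \tag{10}$$

For matrices of larger norm, put $\Theta(M',s)=\theta^*+s$. In all cases,

$$|\Theta(M',0)-\theta^*|\le C\epsilon\sqrt p,\qquad|\Theta(M',s)-\Theta(M',0)|\le2|s|. \tag{11}$$

Set $\theta^0=\Theta(M,0)$, $h^0=M\theta^0$ and $z^0=\theta^0\cdot\Phi$.

For $T\subset\{1,\dots,p\}$, obtain $M_{-T}$ from $M$ by setting the rows and columns of the blocks in $T$ to zero. Let $\theta^{T,s}$ be $\Theta(M_{-T},s)$ with its blocks in $T$ set to zero. It depends only on the features outside $T$.

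Suppose that the sample is regular and $\theta=G(M\theta+e)+s$. Apply (10) to the vector that equals $\theta$ outside $T$ and $\Theta(M_{-T},s')$ on $T$. This gives $|\theta-\theta^{T,s'}|\le C(|\theta_T|+|e|+|s-s'|)$, and hence

$$|M\theta-M\theta^{T,s'}|\le C\epsilon\,(|\theta_T|+|e|+|s-s'|). \tag{12}$$

In particular, the vectors $\xi_j=(M\theta^{\{j\},0})_j$ satisfy

$$\max_{j\ge1}|h_j^0-\xi_j|\le C\epsilon. \tag{13}$$

**Lemma 3.** *Let $u$ vanish on the blocks in $T$ and depend only on the features outside $T$. Condition on any values of those features that occur in some regular sample. Then the vectors $(Mu)_j$, $j\in T$, are independent copies of a vector $\xi$. The following bounds hold uniformly in the conditioning, for fixed $t>0$ and $y\in\mathbb R^2$.*

1. *If $|u-\theta^*|\le C\epsilon\sqrt p$, then*
$$\mathbb E[|\xi|^2;|\xi|\ge t]\le e^{-\ell(t^2/(2b^2)-o(1))},\qquad\mathbb P(|\xi-y|<t)\ge e^{-\ell(|y|^2/(2b^2)+o(1))}.$$
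2. *If $|u|\le C\epsilon\sqrt p$, then $\ell^{-1}\log\mathbb P(|\xi|\ge t)\to-\infty$.*
3. *In every case, $\mathbb P(|\xi|\ge t)\le C\exp(-ct\sqrt n/|u|)$.*

**Lemma 4.** *W.h.p., $\|z^0-z^*\|_4\le C\sqrt{\epsilon p}$.*

We now compare every principal ellipsoid with the truncated solution. The error is controlled by

$$Q=\sum_{j\ge1}\big(|h_j^0|-d+2\delta\big)_+^2 .$$

**Theorem 5.** *W.h.p. the following holds for every principal ellipsoid. The vector $s=\theta-G(h)$ has $s_0=0$. If $\#s$ is its number of nonzero blocks, then*

$$\#s+|s|^2+|\theta-\theta^0|^2\le C(1+Q),\qquad|e|\le C+CQ/\sqrt p .$$

*Proof.* The identity $\Phi(\mu)=\theta+h$ gives $s_0=0$. By Lemma 1(3), $s_j=0$ when $|h_j|\le d-\delta$. Otherwise Lemma 1(1) gives $1+|s_j|\le C(|h_j|-d+2\delta)$. Thus

$$(\#s+|s|^2)^{1/2}\le C(\sqrt Q+|h-h^0|).$$

The same bound holds for $\Delta=|\theta-\theta^0|$, because $\theta-\theta^0=G(h)-G(h^0)+s$. Theorem 3, Lemma 4 and (6) give

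$$|e|\le C+C\epsilon\Delta^2/\sqrt p\le C+C\epsilon\Delta,$$

where we used $\Delta\le C\sqrt p$. Hence $|h-h^0|\le C+C\epsilon\Delta$. Absorbing the term $C\epsilon\Delta$ yields $\Delta\le C(1+\sqrt Q)$, and all the claims follow. ∎

### 4.4 The Sharp Threshold

**Theorem 6.** *Assume A1, A2 and (1).*

*(a) If $\limsup n/(p\log p)<\alpha_*$, then w.h.p. there is no principal ellipsoid.*

*(b) If $\liminf n/(p\log p)>\alpha_*$, then w.h.p. there is exactly one. Its Hessian is positive definite, and in probability*

$$\frac1p\sum_j\Big\{(\mu_j-m_*)^2+\Big(pw_j^2-\frac1{1+m_*^2}\Big)^2\Big\}\to0 .$$

Since $m_*=0$ only when $\gamma=0$, the fitted center of skewed data differs from their mean.

*Proof of (a).* We show that many $h^0_j$ lie outside $\bar\Omega$, and that no correction $s$ allowed by Theorem 5 can bring all of them back.

Put $\tau=e^{-\ell/\alpha_*}$. Every negative power of $\tau$ dominates every power of $\ell$. By hypothesis, we can fix $\eta\in(0,1/10)$ with $p\tau^{1+\eta}\to\infty$. Set

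$$k=\lceil p\tau^{1+\eta}\rceil,\qquad N=\lceil p\tau^{1-\eta}\rceil .$$

Choose $y\notin\bar\Omega$ with $|y|^2<(1+\eta/2)d^2$. Then choose $\delta$ so that $(d-3\delta)^2>(1-\eta/2)d^2$ and $\operatorname{dist}(y,\Omega)>5\delta$.

*Step 1: corrections are sparse.* By (13) and Lemma 3(1), the expectation of $Q$ over regular samples is at most $p\tau^{1-\eta/2}=o(N)$. Also $N/\sqrt{pk}\le C\tau^{(1-3\eta)/2}\to0$. By Markov's inequality and Theorem 5, w.h.p. every principal ellipsoid has

$$s\in\mathcal S:=\{s:s_0=0,\ \#s\le N,\ |s|^2\le N\},\qquad|e|=o(\sqrt k).$$

*Step 2: many features are unstable.* Let $J$ consist of the first $\lfloor p/\ell\rfloor$ features, and let $u$ be $\theta^*$ with its blocks in $J$ set to zero. By Lemma 3(1), the number of $j\in J$ with $|(Mu)_j-y|<\delta$ is conditionally binomial. Its mean is at least $|J|\tau^{1+\eta/2}\gg k\ell^2$, so w.h.p. it exceeds $2k\ell^2$.

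Apply Lemma 3(2) to $\theta^{\{j\},0}-u$. Over regular samples, the expected number of $j\in J$ with $|\xi_j-(Mu)_j|\ge\delta$ is at most $p\tau^2=o(k)$. By (13), w.h.p. at least $k\ell^2$ features satisfy

$$|h_j^0-y|\le3\delta. \tag{14}$$

*Step 3: sparse corrections have little effect.* Fix a $\sqrt k$-net $\mathcal S'$ of $\mathcal S$ with at most $\binom pN(3\sqrt{N/k})^{2N}$ points. There are at most $e^{CN\ell}$ pairs $(T,s')$ with $|T|=k$ and $s'\in\mathcal S'$. For each pair, put

$$\chi^{T,s'}=M(\theta^{T,s'}-\theta^{T,0}).$$

Consider the event that the sample is regular and $|\chi_j^{T,s'}|\ge\delta$ for at least half of the $j\in T$. By (11) and Lemma 3(3), its probability is at most $C^k\exp(-ck\sqrt{n/N})$. Moreover,

$$\frac{k\sqrt{n/N}}{N\ell}\ge\frac{c\,\tau^{-(1-5\eta)/2}}{\ell}\to\infty .$$

So w.h.p. this event occurs for no pair.

*Step 4: contradiction.* Suppose that a principal ellipsoid exists on the events above. At most $k$ features have $|s_j|^2>N/k$. All others have $1+|\theta_j|\le C\sqrt{N/k}\le e^{C\ell}$. Divide this range into $O(\ell)$ dyadic intervals. We obtain $R\ge1$ and a set $T$ of $k$ features that satisfy (14) and $R\le1+|\theta_j|\le2R$.

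Choose $s'\in\mathcal S'$ within $\sqrt k$ of $s$. Applying (12) to both $\theta$ and $\theta^0$ gives

$$|h-h^0-\chi^{T,s'}|\le|e|+C\epsilon(R\sqrt k+|e|)=o(R\sqrt k).$$

By Step 3, some $j\in T$ has $|h_j-y|\le4\delta+o(R)$. Lemma 1(1) gives $R\le C(1+|h_j|)$, so $R$ is bounded and $|h_j-y|\le5\delta$. This disc is disjoint from $\bar\Omega$, which contradicts Lemma 1(2). ∎

*Proof of (b).* For small $\delta$, Lemma 3(1) and a union bound give $\max_j|\xi_j|<d-3\delta$ w.h.p. Then (13) gives $\max_{j\ge1}|h_j^0|\le d-2\delta$, so $Q=0$.

Each planar block of $P_n[(z^*)^2\Phi]$ has mean $O(1)$ and variance $O(p^2/n)$. The sum of their squared norms therefore has expectation $o(p^2)$. So w.h.p. these blocks are uniformly $o(p)$.

*Existence.* Consider the compact convex set

$$\mathcal K=\{(\theta,\nu):|\theta-\theta^0|\le\epsilon^{-1/2},\ \tfrac14\le b^2p\nu\le1\},$$

and define $z,\rho,e,h$ on it by (8). By (6), (11) and Lemma 4, we have $\|z\|_\infty=o(p)$ and $\|z-z^*\|_4=o(\sqrt p)$ uniformly on $\mathcal K$. Thus $\rho=(\frac32+o(1))\nu z^2$ on the sample, and $\|\rho-\frac32\nu(z^*)^2\|_2=o(1)$. It follows that $|e|\le C$ and $\max_{j\ge1}|e_j|=o(1)$. Since $|M(\theta-\theta^0)|\le C\sqrt\epsilon$, we obtain

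$$|h-h^0|\le C,\qquad\max_{j\ge1}|h_j|\le d-\delta,\qquad\theta\cdot(\theta+h)=(b^2+o(1))p. \tag{15}$$

Hence the continuous map

$$(\theta,\nu)\mapsto\Big(G(h),\ \frac1{2\,\theta\cdot(\theta+h)}\Big) \tag{16}$$

sends $\mathcal K$ into itself. By Brouwer's theorem, it has a fixed point.

At this point put $\mu_j=m(h_j)$ and $q=1-2\nu\,\theta\cdot\Phi$. Then $\Phi(\mu)=\theta+h$, $q(\mu)=0$ and $\nabla q(\mu)=0$. Thus $q=|w\circ(x-\mu)|^2$, where

$$w_j^2=-\nu\,\theta_j\cdot\phi''=\nu\big(|\phi'(\mu_j)|^2-D''_{h_j}(\mu_j)\big)\ge(1+c)\,\nu|\phi'(\mu_j)|^2 .$$

By (8), $\nu\Phi(\mu)=P_n[(1/r-1)\Phi]$, which is (3). For $g=u\cdot\Phi$, the left side of (4) is $(1+o(1))|u|^2$, since $r=1+o(1)$ on the sample. The right side is at most $|u|^2/(1+c)$. By Theorem 1, this is a principal ellipsoid with positive definite Hessian.

*Uniqueness.* Every principal ellipsoid has $|\theta-\theta^0|\le C$ by Theorem 5. It also has $2\nu\,\theta\cdot(\theta+h)=1$, because $q(\mu)=0$. So it lies in $\mathcal K$. By (15) and Lemma 1(3), it is a fixed point of (16).

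On $\mathcal K$ we have $\partial_z\rho=o(1)$, $|\partial_\nu\rho|\le Cz^2$ and $\|z^2\|_2\le Cp$. The differences between two fixed points therefore satisfy

$$|\Delta h|\le o(1)|\Delta\theta|+Cp|\Delta\nu|,\qquad|\Delta\theta|\le C|\Delta h|,\qquad p|\Delta\nu|\le Cp^{-1/2}(|\Delta\theta|+|\Delta h|).$$

All three differences must vanish.

*The limit.* We have $|h|+|\theta-\theta^*|=o(\sqrt p)$ and $p\nu\to1/(2b^2)$. So $\mu_j\to m_*$ and $pw_j^2\to-\phi(m_*)\cdot\phi''/(2b^2)$ in mean square over $j$. Taking expectations in the identity

$$b^2-\phi(m_*)\cdot\phi(X)=-\tfrac12\big(\phi(m_*)\cdot\phi''\big)(X-m_*)^2$$

identifies the second limit as $1/(1+m_*^2)$. ∎

## 5 Extension to Clustering

PEA clustering minimizes the average of

$$f(x)=\min_{1\le a\le k}\big(|w_a\circ(x-\mu_a)|-1\big)^2,$$

where $k$ now denotes the number of clusters. Two obstructions hold for every $k$ without passing to a limit in $p$.

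**Theorem 7.**

*(a) At any unconstrained local minimizer of $P_nf$, every nonempty cluster has average loss at most $1/p$.*

*(b) Let $Y$ be Gaussian with any covariance $\Sigma\succ0$. Every local minimizer of $\mathbb Ef(Y)$ subject to $w_{aj}\in[\lambda,\Lambda]$ has some $w_{aj}=\lambda$. In particular, there is no unconstrained local minimizer.*

*Proof.* (a) Freeze an optimal assignment. The frozen loss dominates $P_nf$ and equals it at the minimizer. So each ellipsoid is a principal ellipsoid of its own cluster, and Theorem 1 applies.

(b) We may assume $\mathbb EY=0$. Suppose that all $w_{aj}>\lambda$, and put $U(t,y)=\mathbb Ef(y+\sqrt t\,Y)$. This is the loss at the parameters $\sqrt t\,w_a$ and $(\mu_a-y)/\sqrt t$, which are feasible for $t\le1$ close to $1$. Thus $U$ attains its minimum over a small cylinder $[1-\delta,1]\times\{|y|\le\delta\}$ at $(1,0)$.

Since $\partial_tU=\frac12\operatorname{tr}(\Sigma\nabla_y^2U)$, the strong maximum principle makes $U$ constant on this cylinder. The function $U(1,\cdot)$ is real analytic, so it is constant on $\mathbb R^p$. This is impossible, because $U(1,y)\to\infty$ as $|y|\to\infty$ by Fatou's lemma. ∎

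## 6 Conclusion

For independent features of a common shape, skewness, kurtosis and the ratio $n/(p\log p)$ decide whether PEA has a solution that is not held by its constraints. Each feature contributes a random point in the plane, and all $p$ points must stay inside an evolute. Once some of them leave it, no barrier separates any fit from complete collapse.

We have not treated dependent features, the critical window, or $n=O(p)$. Equality in (1) is covered only for $n\le p^{4/3}$. Some lower bound on $n$ is needed for the non-existence results. For fixed $n$ and large $p$, the all-ones vector is w.h.p. interior to the convex hull of the columns $(x_{ij}^2)_{i\le n}$, so an ellipsoid interpolates the data.

## Appendix A. Proof of Theorem 3

Write $r_i=r(x_i)$ and $\rho_i=\rho(x_i)$.

*Step 1: first bounds.* Write $q=1-\beta\cdot\Phi$. Since $q(\mu)=0$, we have $\beta\cdot\Phi(\mu)=1$, so $\beta\ne0$. By R1 and (6),

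$$\tfrac12|\beta|^2\le P_n[(r-1)^2(r+1)^2]\le CL(1+\sqrt p\,|\beta|).$$

Thus $\nu\ge L>0$. Because $L\le1/p$, the display first gives $|\beta|\le C/\sqrt p$ and then $|\beta|^2\le C\nu$. Since $\theta=\beta/(2\nu)$, we obtain

$$\nu|\theta|^2\le C,\qquad|\theta||\beta|\le C,\qquad\nu\|z\|_4^2\le C\epsilon\sqrt p . \tag{17}$$

Equation (3) reads $\Phi(\mu)=P_n[(z+\rho)\Phi]=\theta+h$. Direct calculation gives

$$\rho=\frac{(1-r)^2(2+r)}{2\nu r}\ge0,$$

so (5) implies $P_n\rho=1-L/(2\nu)\le1$. Wherever $r$ is bounded below by a positive constant, $\rho\le C\nu z^2$.

*Step 2: no observation is close to the center.* We claim that $\min_ir_i\ge c$. If not, after relabeling there is a sequence of regular samples and principal ellipsoids with $p\to\infty$ and $r_1\to0$. Then $\beta\cdot\Phi(x_1)\to1$, so $|\beta|\ge c/\sqrt p$. Hence $\nu\ge c/p$ and $|\theta|\le C\sqrt p$.

Let $I=\{i:r_i<1/2\}$. On $I$ we have $\beta\cdot\Phi(x_i)\ge3/4$. Applying (7) to subsets of $I$ shows that $|I|\le C$.

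Let $J=\{j:w_j^2<\nu/16\}$. If $|J|>|I|+1$, choose a unit vector $a$ supported on $J$ that is orthogonal to $\mu$ and to every $x_i$ with $i\in I$. Then (4), with $g=a\cdot x$, gives the contradiction

$$16<\nu\sum_ja_j^2/w_j^2\le P_n[g^2/r^3]\le8P_ng^2\le16 .$$

So $|J|\le C$. For every $i$,

$$\sum_{j\notin J}(x_{ij}-\mu_j)^2\le16r_i^2/\nu\le Cp\,r_i^2. \tag{18}$$

By R2, $\sum_{j\notin J}(x_{ij}-x_{1j})^2\ge p$ for $i\ne1$. Thus (18) forces $r_i\ge c$ for all $i\ne1$. Separating the first observation in $e$, and using (6) and (17), gives

$$\big|\theta-\Phi(\mu)+(\rho_1/n)\Phi(x_1)\big|\le C\epsilon\sqrt p,\qquad0\le\rho_1/n\le1 .$$

By R2, $\sum_{j\notin J}\phi_2(x_{1j})=o(p)$. By (18) with $i=1$ and Cauchy–Schwarz, also $\sum_{j\notin J}\phi_2(\mu_j)=o(p)$. The last display therefore gives $\sum_{j\notin J}\theta_{j,2}=o(p)$.

However, $w_j^2=-2\nu\theta_{j,2}/v$, so $\theta_{j,2}\le-v/32$ for every $j\notin J$. This contradiction proves the claim. Consequently,

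$$|e|\le C\nu\|z\|_4^2\le C\min\{\|z\|_4^2/p,\ \epsilon\sqrt p\},\qquad|h|\le C\epsilon(|\theta|+\sqrt p). \tag{19}$$

*Step 3: admissibility.* Since $\nabla q(\mu)=0$, we have $D'_{h_j}(\mu_j)=\theta_j\cdot\phi'(\mu_j)=0$. Fix $j$. Let $u$ be the unit vector supported on block $j$ in the direction $\phi'(\mu_j)$. Put

$$t=u\cdot\Phi(\mu)=u\cdot h,\qquad g=(u-t\beta)\cdot\Phi .$$

Then $g(\mu)=0$ and $\partial_jg(\mu)=|\phi'(\mu_j)|$. By (17) and (19), $|t\beta|\le C\epsilon$. Step 2 gives $|r^{-3}-1|\le C|q-1|$ on the sample, so

$$P_n[g^2/r^3]\le\|g\|_2^2+C\|g\|_4^2\|q-1\|_2\le1+C\epsilon .$$

Now (4) yields $\nu|\phi'(\mu_j)|^2\le(1+C\epsilon)w_j^2$. Therefore

$$D''_{h_j}(\mu_j)=|\phi'(\mu_j)|^2-w_j^2/\nu\le C\epsilon|\phi'(\mu_j)|^2 .$$

Finally, Lemma 1(1) gives $|\theta|\le C(\sqrt p+|h|)$. Together with (19), this proves $|\theta|\le C\sqrt p$ and $|h|\le C\epsilon\sqrt p$. ∎

## Appendix B. Proofs of the Probabilistic Lemmas

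By independence and Rosenthal's inequality, for every fixed $a\ge2$,

$$\mathbb E|u\cdot\Phi(x_1)|^a\le C_a|u|^a. \tag{20}$$

**Proof of Lemma 2.** The first part of R2 follows from sub-Gaussian tails. Every other quantity in R2 is a sum of $p$ independent centered variables with all moments finite. Rosenthal's inequality of sufficiently high order and a union bound give R2.

For R1 we use Corollary 2 of Tikhomirov (2018). Suppose $Z_1,\dots,Z_n$ are independent copies of a centered isotropic vector in $\mathbb R^D$, with $n\ge2D$ and $\sup_{|u|=1}\mathbb E|u\cdot Z_1|^8\le B$. Then, with probability at least $1-1/D$,

$$\Big\|\frac1n\sum_iZ_iZ_i^\top-I\Big\|\le C_B\Big(\frac{\max_i|Z_i|^2}{n}+\sqrt{\frac Dn}\Big).$$

Apply this to $Z_i=\pm\Phi(x_i)$ with independent random signs, using (20) and R2.

The first three bounds in (6) are immediate. By R2, the Gram matrix of at most $p^{1/3}$ vectors $\Phi(x_i)$ has absolute row sums at most $Cp$. This proves (7).

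For $|u|=1$, (7) shows that the $\lfloor p^{1/3}\rfloor$ largest values of $(u\cdot\Phi(x_i))^2$ sum to at most $Cp$. All the others are therefore at most $Cp^{2/3}$. Hence

$$P_n(u\cdot\Phi)^4\le C(p^2/n+p^{2/3})\le C\epsilon^2p .\qquad∎$$

**Proof of Lemma 3.** We have $(Mu)_j=n^{-1}\sum_iz_i\phi(x_{ij})$, where the weights $z_i=u\cdot\Phi(x_i)$ are fixed by the conditioning. This gives independence. By A1, near the origin,

$$\Psi(a):=\log\mathbb Ee^{a\cdot\phi(X)}=\tfrac12|a|^2+O(|a|^3).$$

In parts 1 and 2, (6) and R2 give $\max_i|z_i|=o(p)$. So for every fixed $a\in\mathbb R^2$,

$$\frac1\ell\log\mathbb Ee^{\ell a\cdot\xi}=\frac pn\sum_i\Psi(z_ia/p)=(1+o(1))\frac{\|z\|_2^2}{2p}|a|^2 .$$

In part 1, the limit is $b^2|a|^2/2$ by R1. The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) then gives a large deviation principle with speed $\ell$ and rate $|y|^2/(2b^2)$. The same display and Jensen's inequality bound every fixed moment of $\xi$. Hölder's inequality with an arbitrarily high moment now gives the truncated second-moment bound.

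In part 2, the limit is zero for every $a$, and Chernoff's bound applies. Both arguments hold along every sequence of permitted conditionings, which gives uniformity.

For part 3, note that $\sum_iz_i^2\le4n|u|^2$. Hence $\mathbb Ee^{a\cdot\xi}\le C$ whenever $|a|\le c\sqrt n/|u|$. Apply Chernoff's bound in the four coordinate directions. ∎

**Proof of Lemma 4.** Let $M^{(i)}=M-\Phi(x_i)\Phi(x_i)^\top/n$ and $\theta^{(i)}=\Theta(M^{(i)},0)$. These are independent of $x_i$. By (11) and (20), the variable $a_i=\Phi(x_i)\cdot(\theta^{(i)}-\theta^*)$ satisfies $\mathbb Ea_i^4\le C\epsilon^4p^2$. So w.h.p. $(n^{-1}\sum_ia_i^4)^{1/4}\le\sqrt{\epsilon p}$.

For a regular sample, $\|M^{(i)}\|\le2C_0\epsilon$. Then (10) gives $|\theta^0-\theta^{(i)}|\le C\sqrt p\,|z^0(x_i)|/n$, and so

$$|z^0(x_i)-z^*(x_i)|\le|a_i|+C|z^0(x_i)|/\ell .$$

Take $L^4(P_n)$ norms, use $\|z^0\|_4\le\|z^0-z^*\|_4+C\sqrt p$, and absorb the term $C\ell^{-1}\|z^0-z^*\|_4$. ∎
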